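# A Superpolynomial Lower Bound for Consistent Proper Learning from Evolutionary-Related Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of one leaf of a complete binary evolutionary tree from its other $m-1$ leaves, in the realizable model of Kuželka, Wang and Ramon. We give a class of $N$ hypotheses on which every learner that returns a consistent member of the class has worst-case error
$$\Omega\Big(\min\Big\{1,\ \frac{2^{\sqrt{2\log_2N}}}{m\sqrt{\log_2N}}\Big\}\Big).$$
For the worst class of size $N$, this is tight up to a factor $O(\log^{3/2}N)$. Hence the $O(d\log m/m)$ bound stated for this problem is false, and no rule for choosing among consistent hypotheses restores a polynomial dependence on the VC dimension $d$. Up to constants in the exponent, we also determine the worst-case number of leaves needed by learners with a fixed preference order and by learners allowed $t$ training errors.

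## 1 Introduction

Individuals in a population share ancestors, so a classifier that predicts their phenotypes from their genomes is trained and tested on dependent data. Kuželka, Wang and Ramon [2016] model this dependence by a Markov process on a complete binary tree whose leaves are the examples. Their bounds on expected error are built from the most favorable case, in which one of the $m$ leaves is tested and all the others are used for training. For this case, their Theorem 4 states that any learner returning a consistent hypothesis from a class of VC dimension $d$ errs with probability at most
$$\frac{4+2d\log(m+1)}{m}.\tag{1}$$

How far can (1) be improved by choosing the consistent hypothesis well? On iid data, this choice affects the worst-case error by only a logarithmic factor. We show that on trees no choice attains (1), or any bound of the form $\mathrm{poly}(d,\log m)/m^\gamma$ with $\gamma>0$.

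**Example 1.** *A lab knows that resistance to a drug is caused by exactly one of $N$ genes. It grows a colony in which each new cell loses some genes, and then sequences and tests all cells but one. None is resistant, so every gene found in a tested cell is ruled out. Several candidates remain. We construct a pattern of gene loss in which, with high probability, the untested cell carries all of these candidates except the true one. The lab cannot tell the candidates apart, so naming any of them is likely to give a wrong prediction.*

Our main result is that, for the worst class of $N$ hypotheses, the best consistent learner needs $2^{\sqrt{2\log N}}$ leaves, up to factors polynomial in $\log N$. Beyond that point its error decays as $1/m$. This rate is achieved by returning the first consistent hypothesis in any fixed order. Over countable classes of VC dimension $d$, such learners need $2^{\Theta(d)}$ leaves in the worst case.

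Allowing a few training errors does not remove the difficulty. To succeed with $\mathrm{polylog}(N)$ leaves on our class, a learner that returns a member of the class must be allowed $\Omega(\log N/(\log\log N)^2)$ training errors, and this is tight.

## 2 Preliminaries

Logarithms are to base 2. The tree is complete and binary, with depth $D\ge1$ and $m=2^D$ leaves. The *height* of a node is its distance from the leaves below it. For a leaf $u$, let $u_j$ be its ancestor at height $j$, so that $u_0=u$, and let $u'_j$ be the sibling of $u_j$. When an integer $k$ is fixed, a *block* is a subtree rooted at height $k$.

For a class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$, let $\Pi(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ points. Then $\Pi(n)\le|\mathcal H|$. If $\mathcal H$ has VC dimension $d$, then also $\Pi(n)\le(n+1)^d$ [Sauer, 1972].

## 3 Evolutionary Tree Model

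A *model* consists of a distribution $p_0$ and a transition kernel $p$ on a countable set $\mathcal X$. The state of the root is drawn from $p_0$. The two children of a node in state $x$ draw their states independently from $p(\cdot\mid x)$. The resulting law is invariant under automorphisms of the tree. The leaves are labeled by a fixed unknown *target* $c\in\mathcal H$.

**Learning in the evolutionary tree model.** The left-most leaf $v$ is the test leaf. A learner $L$ receives the other $m-1$ labeled leaves with their positions, and it may be randomized. We write $\mathrm{risk}(L)$ for the probability that its output misclassifies $v$. We consider three kinds of learners.

- A *consistent* learner returns a member of $\mathcal H$ with no training errors. These are the learners covered by (1).
- An *ordered* learner returns the first consistent hypothesis in a fixed enumeration of $\mathcal H$.
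- A *$t$-tolerant* learner returns a member of $\mathcal H$ with at most $t$ training errors.

Membership in $\mathcal H$ matters. The one-inclusion predictor of Haussler, Littlestone and Warmuth [1994] ignores the order of its input and makes at most $d$ leave-one-out mistakes on any realizable sample. By invariance, its risk is at most $d/m$. It fits the training data, but it need not belong to $\mathcal H$.

Our main lower bound uses the *single-locus class* $\mathcal H_N$. An instance is a genome $x\in\{0,1\}^N$ together with a generation number, and the hypotheses are $h_i(x)=x_i$ for $1\le i\le N$. The VC dimension is $\lfloor\log N\rfloor$. The generation number lets the kernel depend on depth, and it is the same at all leaves.

**Example 2.** *A badly chosen consistent learner fails even for $d=1$. Let $\mathcal H$ consist of the singletons and the empty set, which is the target. Each parent of leaves draws a uniform $i\in\{1,\dots,m\}$, and each of its children is $(i,0)$ or $(i,1)$ with equal probability. When the sibling of $v$ is $(i,b)$, the learner returns $\{(i,1-b)\}$ if this is consistent. Its risk is at least $1/4$ for every $m$. This already contradicts (1), but it leaves open whether a sensible learner satisfies the bound.*

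## 4 Upper Bounds

We first show what consistent learners can achieve. Throughout, $\sigma=\sqrt{2\log N}$.

**Theorem 1.** *Let $|\mathcal H|=N\ge2$. For every ordered learner $L$, every model and every target,*
$$\mathrm{risk}(L)\le 2(1+\log N)\,\frac{2^{\sigma}}{m}.$$

The proof shows that a mistake usually requires the returned hypothesis to have been lucky in each of the $k$ subtrees nearest to $v$. The successive lucky events have probabilities about $2^{-k},\dots,2^{-1}$. Their product is about $2^{-k^2/2}$, which falls below $1/N$ at $k\approx\sigma$.

**Example 3.** *Invariance under automorphisms, on which the upper bounds of Kuželka et al. rest, does not imply Theorem 1. Let $\mathcal H$ consist of the singletons on $m+1$ points, and choose the target uniformly. Place the other $m$ points on the leaves in random order. This law is invariant, yet every consistent learner errs with probability $1/2$, and $N=m+1$. Our proof also uses the conditional independence of sibling subtrees.*

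For infinite classes, ordered learners satisfy a version of (1) that is exponential in $d$.

**Theorem 2.** *Let $\mathcal H$ be countable, with VC dimension $d\ge1$. For every ordered learner $L$, every model and every target,*
$$\mathrm{risk}(L)\le 1000\,d^2\,16^d\,\frac{\log(2m+1)}{m}.$$

## 5 Lower Bounds

The next theorem is our main result. It matches Theorem 1 up to a factor $O(\log^{3/2}N)$ and applies to all consistent learners.

**Theorem 3.** *Let $N\ge2$. For every $m$ and every consistent learner $L$ for $\mathcal H_N$, there are a model and a target such that*
$$\mathrm{risk}(L)\ge\min\Big\{\frac12,\ \frac{2^\sigma}{33\,\sigma m}\Big\}.$$
*Moreover, if $r\ge3$ is an integer and $m\le2^\sigma/(r\sigma)$, then there are a model and a target with $\mathrm{risk}(L)\ge(r-1)/(r+1)$.*

The construction uses the following *deletion process* on a tree of depth $k$. Every non-root node carries a symbol, and all words of length $k$ are present at the root. A node at depth $i$ inherits the words of its parent, except those whose $i$-th letter equals its own symbol. Call the symbols *separated* if no two siblings have the same symbol. In that case two facts hold.

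- **(F1)** Every word is present at some leaf. Indeed, a word present at an internal node survives in at least one child.
- **(F2)** Each leaf $u$ has a word that is present at $u$ and at no other leaf. This is its *side word*, which lists the symbols of $u'_{k-1},\dots,u'_0$. Every other leaf lies below one of these nodes, and no node on the path to $u$ deletes the word.

We attach several loci to each word and add a target locus that is always off. By (F1), the target is the only hypothesis that is correct on all leaves. By (F2), other hypotheses are correct on all training leaves. After a random permutation of the loci, the learner cannot distinguish them from the target.

**Example 4.** *Let $k=2$. Give the children of the root the symbols $a,b$, and give the leaves the symbols $a_1,a_2,b_1,b_2$, all distinct. The word $(b,a_2)$ is deleted in the right half and at the second leaf. Its loci therefore fit the training data and misclassify the first leaf.*

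**Example 5.** *Let $N=2^{350}$ and $m=2^{20}$, so that $d=350$. The value of (1) is below $0.014$, and the one-inclusion predictor has risk below $0.0004$. By Theorem 3 with $r=3$, every consistent learner has risk at least $1/2$ in some model.*

The gap in the published proof of (1) is its last step. That proof treats $m/2$ leaves as test leaves, bounds the total error on them, and divides it equally by symmetry. But the learner was trained on all of these leaves except $v$, so its entire error falls on $v$. Our examples do not affect the bound on the total error (their Lemma 7) or their bounds for a fixed hypothesis.

For ordered learners, the exponential dependence in Theorem 2 is necessary.

**Theorem 4.** *For $1\le k\le D$, there is a finite class of VC dimension at most $2k+1$ on which every ordered learner has risk at least $2^k/(6m)$ for some model and target. If $k=D$, the bound improves to $1/2$.*

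## 6 Bounds for Learners with Training Errors

In Example 4, a learner allowed one training error could choose the side word of another leaf. A richer set of loci prevents this.

**Theorem 5.** *Let $t\ge0$ and $\log N\ge12(t+1)D^2$. Every $t$-tolerant learner for $\mathcal H_N$ has risk at least $1/2$ for some model and target.*

**Theorem 6.** *Let $|\mathcal H|=N$, and let $t\ge0$ and $k\ge1$ be integers with $m\ge2^{k+1}(t+1)$. There is a $t$-tolerant learner $L$ such that, for every model and target,*
$$\mathrm{risk}(L)\le\frac{2^{k+1}\log N}{m}+\frac{2\log N}{(t+1)k^2}.$$

Let $m^*(N,t)$ be the least $m$ for which some $t$-tolerant learner for $\mathcal H_N$ has risk at most $1/4$ for all models and targets.

**Corollary 7.** *For $N\ge4$ and $t\ge0$, with absolute implied constants,*
$$\log m^*(N,t)=\Theta\Big(\sqrt{\frac{\log N}{t+1}}+\log\log N\Big).$$

In particular, $m^*(N,t)$ is polynomial in $\log N$ exactly when $t+1=\Omega(\log N/(\log\log N)^2)$.

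## 7 Related Work

The closest work is [Kuželka *et al.*, 2016], from which we take the model and the question. Its lower bound concerns a fixed hypothesis and is strongest when the training and test populations are separated. For a single test leaf it gives $1/m^2$. Our bounds apply in this case and hold against every consistent learner. Other models of dependent examples include Markov chains [Aldous and Vazirani, 1990] and exchangeable sequences [Pestov, 2010].

On iid data, every consistent learner has expected error $O(d\log m/m)$, and the optimal error is $\Theta(d/m)$ [Haussler *et al.*, 1994]. For some classes, all *proper* learners, which return a member of the class, lose the logarithmic factor [Bousquet *et al.*, 2020]. Hiding the target among unseen singletons, as in Example 3, is a standard idea in that literature. The deletion process produces the same effect although siblings are conditionally independent. Larger gaps between proper and improper learning are known for multiclass problems [Daniely and Shalev-Shwartz, 2014] and for robust losses [Montasser *et al.*, 2019]. Our gap occurs for finite binary classes with the ordinary loss.

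Larsen, Pabbaraju and Shetty [2026] find the opposite separation when an adversary adds correctly labeled examples. There, consistent learners keep their guarantee and the one-inclusion predictor can fail. A recent preprint [arXiv:2612.44200] proves an exponential lower bound for proper sample compression, also using all-zero samples with a unique consistent concept. That obstacle differs from ours, since a member of $\mathcal H_N$ is described by $d+1$ bits.

Our upper bounds use the ghost samples of Vapnik and Chervonenkis [1971], applied to whole subtrees. Lemma 8(b) is analogous to the bound on the average sensitivity of narrow DNF formulas [Boppana, 1997].

## 8 Conclusions

We determined, up to factors polynomial in $\log N$, the best error on one held-out leaf that a consistent learner can guarantee for the worst class of $N$ hypotheses. The number of leaves required is superpolynomial in the VC dimension, while an improper predictor needs only linearly many. These are worst-case results, and the hard models use very many loci.

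In terms of $d$ alone, the best consistent learner needs between $2^{(1-o(1))\sqrt{2d}}$ and $2^{O(d)}$ leaves on the worst countable class. We have closed this gap, up to constants in the exponent, only for ordered learners.

## A Proofs of Theorems

### A.1 Upper bounds

Fix an enumeration of $\mathcal H$. For a set $U$ of leaves, let $h_U$ be the first hypothesis that is correct on all leaves outside $U$. The ordered learner returns $h_{\{v\}}$. Put $\lambda=\log\Pi(2m)$.

A *ghost* of a non-root node $w$ is a fresh copy of its subtree, including $w$, drawn independently given the state of its parent. Let $z_w(h)$ be the conditional probability that $h$ is correct on all leaves of a ghost of $w$. This depends only on $h$ and the parent's state, so it is the same for siblings. Let $h_U^w$ be $h_U$ computed after replacing the subtree at $w$ by its ghost.

**Lemma 8.** *Fix $U$ and $0\le j<D$. Let $\mathcal W$ be the set of nodes of height $j$ with no leaf of $U$ below them. For $w\in\mathcal W$, let $A_w$ be the event that $h_U^w$ errs on an original leaf below $w$.*

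*(a) Let $u$ be a leaf below $w\in\mathcal W$. If $h_{U\cup\{u\}}$ errs at $u$ and is correct on the ghost of $w$, then $A_w$ occurs.*

*(b) $\sum_{w\in\mathcal W}P[A_w]\le\lambda$.*

*Proof.* (a) Write $f=h_{U\cup\{u\}}$. Since $f$ errs at $u$, it strictly precedes $h_U$. It is correct outside $U$ in the modified sample, so $h_U^w$ is no later than $f$. Thus $h_U^w$ strictly precedes $h_U$, and it must err on an original leaf outside $U$. That leaf can only lie below $w$.

(b) Exchanging a subtree with its ghost preserves the joint law. Hence $\sum_wP[A_w]=\mathbf E I$, where $I$ is the number of ghosts of nodes in $\mathcal W$ on which $h_U$ errs. Fix the two copies at each $w\in\mathcal W$, and let independent fair coins decide which is the original. The class induces at most $\Pi(2m)$ labelings of their leaves. A labeling with errors in exactly $i$ pairs is correct on all originals with probability at most $2^{-i}$. If $h_U$ induces this labeling, then it is correct on all originals and $I=i$. Therefore $\mathbf E2^I\le\Pi(2m)$, and Jensen's inequality gives $\mathbf EI\le\lambda$. □

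For $1\le k\le D$, put
$$Z_u(h)=\prod_{j=0}^{k-1}z_{u_j}(h),\qquad \theta=2^{-k(k+1)/2}.$$
Given all states outside the subtrees at $u'_0,\dots,u'_{k-1}$, these subtrees are independent. A fixed $h$ is then correct on all of them with probability $Z_u(h)$.

**Lemma 9.** *Let $F$ be the set of leaves whose blocks contain no leaf of $U$. Then*
$$\sum_{u\in F}P\big[h_{U\cup\{u\}}\text{ errs at }u,\ Z_u(h_{U\cup\{u\}})\ge\theta\big]\le2^k\lambda.$$

*Proof.* Write $f=h_{U\cup\{u\}}$. If $Z_u(f)\ge\theta$, then the $k$ numbers $2^{k-j}z_{u_j}(f)$ have product at least 1, and hence mean at least 1. The term for $u$ is therefore at most
$$\frac1k\sum_{j<k}2^{k-j}\,\mathbf E\big[\mathbf 1(f\text{ errs at }u)\,z_{u_j}(f)\big]\le\frac1k\sum_{j<k}2^{k-j}P[A_{u_j}],$$
by Lemma 8(a). A node of height $j$ has $2^j$ leaves below it. Summing over $u$ and applying Lemma 8(b) finishes the proof. □

*Proof of Theorem 1.* Let $k$ be the least positive integer with $k(k+1)/2\ge\log N$. Then $\theta\le1/N$ and $k<\sigma+1$. If $k>D$, the claimed bound exceeds 1, so assume $k\le D$. Let $f=h_{\{v\}}$. Lemma 9 with $U=\emptyset$, together with invariance, gives
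$$P[f\text{ errs at }v,\ Z_v(f)\ge\theta]\le\frac{2^k\log N}{m}.$$

For fixed $h$, let $O_h$ be the event that $h$ errs at $v$ and is correct outside the block of $v$. The errors of $h$ form a nonempty subset of at most one block, so invariance gives $P[O_h]\le2^k/m$. Both $O_h$ and $Z_v(h)$ are determined by the states outside the subtrees at $v'_0,\dots,v'_{k-1}$. Conditioning on these states yields
$$P[h\text{ errs exactly at }v,\ Z_v(h)<\theta]\le\theta\,P[O_h]\le\frac{2^k}{Nm}.$$
Summing over $h$, we obtain $\mathrm{risk}(L)\le(1+\log N)2^k/m$. □

*Proof of Theorem 2.* Put $n=2^{2d+4}$, $J_0=2d+2$ and $\beta_J=\min\{1,8^{J_0-J}\}$. Call $h$ *lucky at $i$* if $z_{v_i}(h)<1/n$ and $h$ is correct on all leaves below $v'_i$.

*Claim.* Let $1\le J\le D$, and let $I\subseteq\{0,\dots,J-1\}$ have size $J-1$. Given all states outside the subtrees at $v'_i$, $i\in I$, the probability $\rho$ that some hypothesis is lucky at every $i\in I$ is at most $\beta_J$.

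To prove the claim, assume $J\ge J_0$, and draw $n-1$ ghosts of each $v'_i$, $i\in I$. Let $G$ be the event that some hypothesis is correct on the $J-1$ originals and errs on every ghost. By considering the first hypothesis that is lucky at every $i\in I$, we get
$$P[G]\ge\rho\,(1-1/n)^{(n-1)(J-1)}\ge\rho\,e^{-(J-1)}.$$
Now fix the $n$ copies at each height, and choose the originals uniformly among them. The copies have fewer than $n2^J$ leaves, so they have at most $(n2^J)^d$ labelings. Each labeling witnesses $G$ for at most one of the $n^{J-1}$ choices. Thus
$$\rho\le(e/n)^{J-1}(n2^J)^d\le2^{-(d+2)J+2d^2+6d+2}\le2^{-(d+2)(J-J_0)}\le\beta_J,$$
which proves the claim.

Let $f=h_{\{v\}}$. Let $J^*$ be the least $j$ with $z_{v_j}(f)\ge1/n$, or $D$ if there is none. Then $f$ is lucky at every $i<J^*$. In particular, $P[J^*=D]\le\beta_D\le2^{J_0}/m$.

Fix $J<D$, and let $w=v_J$ and $U=\emptyset$. By Lemma 8(a),
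$$P[f\text{ errs at }v,\ J^*=J]\le n\,P[A_w,\ J^*=J].$$
For $J\ge1$, split the leaves below $w$ into $J$ pieces. Piece 0 is $\{v,v'_0\}$, and piece $i\ge1$ consists of the leaves below $v'_i$. On $A_w$, the hypothesis $h^w_\emptyset$ errs on some piece $i$. Whether it does so depends only on the ghost of $w$ and on the states outside the subtrees at $v'_l$, for $l\in I=\{0,\dots,J-1\}\setminus\{i\}$. Applying the claim to each piece gives
$$P[A_w,\ J^*=J]\le(J+1)\beta_J\,P[A_w].$$
This inequality is trivial for $J=0$. Lemma 8(b) and invariance give $P[A_w]\le2^J\lambda/m$. Hence
$$\mathrm{risk}(L)\le\frac{2^{J_0}}m+\frac{n\lambda}m\sum_{J\ge0}(J+1)2^J\beta_J\le\frac{2^{J_0}}{m}\big(1+3(J_0+1)n\lambda\big).$$
Substituting $J_0+1\le5d$ and $\lambda\le d\log(2m+1)$ proves the theorem. □

*Proof of Theorem 6.* The learner chooses a uniformly random set $U$ of $t$ leaves in distinct blocks, avoiding the block of $v$. It returns $h_{U\cup\{v\}}$, so it is $t$-tolerant.

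Let $(u^0,\dots,u^t)$ be a uniform tuple of leaves in distinct blocks, independent of the sample, and let $f=h_{\{u^0,\dots,u^t\}}$. By invariance, the risk equals $P[f\text{ errs at }u^0]$. Given $u^1,\dots,u^t$, the leaf $u^0$ is uniform on the remaining blocks, which have at least $m/2$ leaves. Lemma 9 gives
$$P[f\text{ errs at }u^0,\ Z_{u^0}(f)\ge\theta]\le\frac{2^{k+1}\log N}{m}.$$

Now condition on the tuple and on all states outside the subtrees at $(u^i)'_j$, for $i\le t$ and $j<k$. A fixed $h$ is correct on all these subtrees with probability $Q(h)=\prod_iZ_{u^i}(h)$. Since $f$ is correct on all of them, summing over $h$ gives $\mathbf E[1/Q(f)]\le N$. By Jensen's inequality and the symmetry of the tuple,
$$\mathbf E\log\frac1{Z_{u^0}(f)}\le\frac{\log N}{t+1}.$$
Markov's inequality gives $P[Z_{u^0}(f)<\theta]\le2\log N/((t+1)k^2)$. □

### A.2 Lower bounds

The *pattern* of a locus is the set of training leaves at which it is on.

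**Lemma 10.** *Consider a model for $\mathcal H_N$ in which locus 1 is always off. Let $G$ be an event on which, for every pattern of size at most $t$ that occurs, at least a fraction $\rho$ of the loci with that pattern are on at $v$. Then every $t$-tolerant learner has risk at least $\rho P[G]$ for some model and target.*

*Proof.* Rename the loci by an independent uniform permutation $\pi$, and take $h_{\pi(1)}$ as the target. All labels are 0. Condition on the original process and on the renamed training data. Then $\pi$ is uniform among the permutations that preserve patterns, and the learner's output is independent of $\pi$. The original name of the returned locus is therefore uniform among the loci with its pattern. That pattern has size at most $t$, so on $G$ the learner errs with conditional probability at least $\rho$. Some fixed $\pi$ gives at least the average risk. □

To use a process of depth $k<D$ in a tree of depth $D$, we *dilute* it. Each node of height $k$ independently becomes active with probability $p=2^k/m$, and an active node starts the process. All other subtrees carry states that every hypothesis labels 0. The block of $v$ is the only active block with probability
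$$p(1-p)^{1/p-1}\ge\frac{2^k}{em}.\tag{2}$$

*Proof of Theorem 3.* Let $r\ge3$ and $\ell=\log(r\sigma)$, and let $k$ be an integer with $1\le k\le\sigma-\ell$. Run the deletion process of depth $k$, with the $i$-th letter ranging over an alphabet of size $q_i=rk2^{i-1}$. Each node at depth $i$ draws its symbol uniformly and independently from this alphabet. There are $2^{i-1}$ sibling pairs at depth $i$, so the symbols are separated with probability at least $1-1/r$.

The number of words is $M=(rk)^k2^{k(k-1)/2}$. Since $\sigma\ge\sqrt2$, we have $\ell\ge\log r+\frac12>2$, and hence $\log r+\frac12\le\ell^2/2$. Also $\log(rk)\le\ell$. Therefore
$$\log(2rM)\le\log r+\frac12+k\ell+\frac{k^2}2\le\frac{(k+\ell)^2}2\le\log N.$$
We can thus assign the loci $2,\dots,N$ to words so that every word has at least $r$ loci. A locus is on exactly when its word is present, and locus 1 is always off. The law of a child's genome depends only on its parent's genome and generation, so this defines a model.

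Suppose the symbols are separated. By (F2), at least $r$ loci other than locus 1 have the empty pattern. By (F1), every such locus is on at $v$. So the condition of Lemma 10 holds with $t=0$ and $\rho=r/(r+1)$.

If $m\le2^\sigma/(r\sigma)$, we may take $k=D$. The risk is then at least
$$\Big(1-\frac1r\Big)\frac r{r+1}=\frac{r-1}{r+1}.$$
This proves the second statement. With $r=3$, it also proves the first statement when $D\le\sigma-\ell$.

In the remaining case, take $r=3$ and $k=\max\{0,\lfloor\sigma-\ell\rfloor\}<D$. Dilute the process, giving the inactive nodes the all-zero genome. If $k=0$, assign all of the loci $2,\dots,N$ to the empty word; separation is then automatic and $\rho=1/2$ is valid. For either kind of $k$, Lemma 10 and (2) give risk at least $2^k/(2em)$. The first statement follows because $2^k\ge2^\sigma/(6\sigma)$ and $12e<33$. □

*Proof of Theorem 4.* Let $q=2^{k+1}$, $[q]=\{1,\dots,q\}$ and $Y=[q]\times[q]^2\times\dots\times[q]^k$. The active states are the pairs $(\alpha,y')$, where $\alpha$ is a string over $[q]$ of length at most $k$ and $y'\in Y$. There is also one inactive state for each generation. For $y\in Y$, let $h_y(\alpha,y')=1$ if $|\alpha|=k$, $y\ne y'$, and no component $y_i$ is a prefix of $\alpha$. Let $h_y$ be 0 on all other states.

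Suppose that $n=2k+2$ points are shattered. They are all pairs with $|\alpha|=k$, and we sort them lexicographically by $\alpha$. Unless $y$ is the second component of one of these points, the zeros of $h_y$ form at most $k$ intervals. There are at most $n$ such exceptional $y$. But $\binom{n+1}{2k+2}=n+1$ subsets of the points need $k+1$ intervals, a contradiction. So the VC dimension is at most $2k+1$.

Given an ordered learner, let the target be its last hypothesis $h_{y^*}$. The process of depth $k$ starts from the empty string paired with $y^*$, and each child appends a uniform element of $[q]$. All labels are 0. Regard the string of a node as its symbol. For $y\ne y^*$, the hypothesis $h_y$ errs exactly at the leaves where the word $y$ is present in the deletion process.

The symbols fail to be separated with probability at most $(2^k-1)/q$. The side word of $v$ equals $y^*$ with probability at most $1/q$. So with probability at least $1/2$, neither happens. Then (F2) gives a consistent hypothesis that precedes the target, and by (F1) the learner's output errs at $v$. This proves the case $k=D$. For $k<D$, dilute and apply (2). □

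*Proof of Theorem 5.* Let $q=3m$ and $K=q^{2D+1}$. Run the deletion process of depth $D$ with independent uniform symbols in $[q]$. They are separated with probability at least $2/3$.

Call a set $T$ of words of equal length *binary* if every string has at most two one-letter extensions that are prefixes of words in $T$. For each binary $T\subseteq[q]^D$ with $|T|\le t+1$, create $K^{|T|}$ loci. They are on exactly when some word of $T$ is present. The empty set gives locus 1. The number of loci created is at most
$$\sum_{i=0}^{t+1}(q^DK)^i\le2q^{(3D+1)(t+1)}\le2^{12(t+1)D^2}\le N.$$
Any remaining loci are always on. The loci of the singletons $T$ record which words are present, so the process is again Markov in the genome and generation.

Fix separated symbols. Let $w$ be a node of height $j$, and let $T\subseteq[q]^j$. Write $E_w(T)$ for the set of leaves at which some word of $T$ survives when the deletion process is started at $w$. For a set $E$ of leaves, define
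$$B_w(E)=\sum_{\substack{T\subseteq[q]^j\text{ binary}\\ E_w(T)\subseteq E}}K^{|T|}.$$
If $w$ is a leaf, then $B_w(E)$ equals $1+K$ when $w\in E$, and 1 otherwise.

Let $w$ have children $w_1,w_2$ with symbols $\alpha\ne\beta$. Every binary $T$ can be written as $aT_1\cup bT_2$, where $a\ne b$ are first letters and $T_1,T_2$ are binary and possibly empty. After exchanging the two parts if necessary, $a\ne\alpha$ and $b\ne\beta$. Then
$$E_w(T)\supseteq E_{w_1}(T_1)\cup E_{w_2}(T_2),$$
with equality if $(a,b)=(\beta,\alpha)$. By induction on the height, the inclusion gives
$$|E_w(T)|\ge|T|.\tag{3}$$
Counting the choices of $(a,b)$, and using $(\beta,\alpha)$ for the lower estimate, we also get
$$B_{w_1}(E)B_{w_2}(E)\le B_w(E)\le q^2B_{w_1}(E)B_{w_2}(E).$$
Apply these inequalities along the path from a leaf $u\notin E$ to the root. With the subscript dropped at the root, this gives
$$B(E\cup\{u\})\ge(1+K)q^{-2D}B(E)\ge qB(E).\tag{4}$$

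Let $W(E)$ be the part of the sum $B(E)$ that comes from sets $T$ present at exactly the leaves of $E$. Let $E$ be a set of at most $t$ training leaves, and put $E'=E\cup\{v\}$. Using (4) twice,
$$W(E')\ge B(E')-\sum_{u\in E'}B(E'\setminus\{u\})\ge\Big(1-\frac mq\Big)B(E')\ge2m\,B(E)\ge3W(E).$$
By (3), every $T$ counted in $W(E)$ or $W(E')$ has size at most $t+1$, so its loci were created. Among the loci with pattern $E$, exactly $W(E)$ are therefore off at $v$, and at least $W(E')$ are on. Lemma 10 with $\rho=3/4$ gives risk at least $\frac34\cdot\frac23=\frac12$. □

*Proof of Corollary 7.* Theorem 5 gives $\log m^*>\sqrt{\log N/(12(t+1))}$. Next, let the leaves be iid and uniform on $d=\lfloor\log N\rfloor$ shattered points, and choose the target to give a uniformly random labeling of them. Any learner has average risk at least $\frac12(1-(m-1)/d)$, so $m^*\ge1+d/2$. Together these prove the lower bound.

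For the upper bound, put $t'=\min\{t,\lfloor16\log N\rfloor\}$ and
$$k=\Big\lceil\sqrt{\frac{16\log N}{t'+1}}\,\Big\rceil\le1+4\sqrt{\frac{\log N}{t+1}}.$$
Let $m$ be the least power of two with $m\ge34\cdot2^k\log N$. Theorem 6 applies with $t'$ and $k$, and each of its two terms is at most $1/8$. □

## References

[Aldous and Vazirani, 1990] D. Aldous and U. Vazirani. A Markovian extension of Valiant's learning model. In *FOCS*, 1990.

[arXiv:2612.44200] *Proper sample compression requires exponential size.* Preprint, arXiv:2612.44200.

[Boppana, 1997] R. B. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63(5):257–261, 1997.

[Bousquet *et al.*, 2020] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

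[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[Kuželka *et al.*, 2016] O. Kuželka, Y. Wang, and J. Ramon. Bounds for learning from evolutionary-related data in the realizable case. In *IJCAI*, pages 1655–1661, 2016.

[Larsen *et al.*, 2026] K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[Pestov, 2010] V. Pestov. Predictive PAC learnability: a paradigm for learning from exchangeable input data. In *IEEE International Conference on Granular Computing*, pages 387–391, 2010.

[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

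[Vapnik and Chervonenkis, 1971] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
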